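\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathtools,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathsf X}
\newcommand{\A}{\mathsf A}
\newcommand{\G}{\mathsf G}
\newcommand{\D}{\mathsf D}
\newcommand{\Pop}{\mathsf P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

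\title[Sharp uniform-in-time chaos for Green--Bessel SVGD]{Green--Bessel SVGD under an Entropy Bound:\\ The Sharp Rate of Uniform-in-Time Propagation of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the worst-case rate of uniform-in-time propagation of chaos for Green--Bessel Stein variational gradient descent on a compact $d$-manifold, over initial laws of bounded relative entropy. For smoothing order $r$ and entropy at most $K$, where $1\le K\le\log N$, the expected maximal discrepancy between particles and population has worst-case order exactly $(K/\log N)^{1/2+(r+1)/d}$. Teolis and de Hoop proved the bound $O((\log N)^{-1/2})$ for smooth initial densities and $r\ge2d+7+\lceil d/2\rceil$. Our upper bound holds for every integer $r>d/2$ and every law of finite entropy. It also gives a $W_1$ exponent larger than $1/d$ for all such $r$. The lower bound holds on every manifold and for every smooth positive target when $r>d/2+1$. It uses smooth positive initial densities, depending on $N$, which lie near an unstable stationary state built from a polyharmonic obstacle problem. The same arguments give the sharp worst-case population decay and the sharp time horizon of polynomial particle accuracy.
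\end{abstract}

\maketitle

\section{Introduction}

How closely can $N$ deterministic particles follow their population flow over an infinite time interval? Teolis and de Hoop \cite{TdH} introduced a target-adapted form of Stein variational gradient descent (SVGD) \cite{LW} for which the error does tend to zero. On a compact manifold, with independent initialization from a smooth density $\rho_0$, they proved
\begin{equation}\label{eq:old}
\E\sup_{t\ge0}\D(\mu^N_t,\rho_t)\le C(\log N)^{-1/2},\qquad
\E\sup_{t\ge0}W_1(\mu^N_t,\rho_t)\le C(\log N)^{-1/(2r+4)}.
\end{equation}
Here $\mu^N_t$ is the empirical measure, $\rho_t$ is the population, and $\D$ is a negative Sobolev distance of order $s=r+1$ adapted to the target $\pi$. The only quantitative information about $\rho_0$ used to prove \eqref{eq:old} is its relative entropy.

We find the best discrepancy bound that this information can give:
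\begin{equation}\label{eq:new}
\sup_{\KL(\rho_0\mid\pi)\le K}\ \E\sup_{t\ge0}\D(\mu^N_t,\rho_t)
\asymp\Bigl(\frac K{\log N}\Bigr)^{\frac12+\frac{r+1}d}.
\end{equation}
Throughout the range of $r$ treated in \cite{TdH}, the exponent exceeds $3$.

\subsection{One length scale for relaxation and stability}

The population dissipates both the energy $\frac12\D(\rho_t,\pi)^2$ and the relative entropy. The energy dissipation is the squared norm of the velocity in $L^2(\rho_t)$. It is hard to exploit because $\rho_t$ may vanish on open sets, and \cite{TdH} uses only its sign.

Our starting point is that small entropy dissipation excludes large holes. At most times comparable to $T$, every ball of radius at least a constant multiple of
\[
L=(K/T)^{1/(2r+d)}
\]
carries a fixed fraction of its target mass. A sampling inequality then makes the energy dissipation coercive above the scale $L$. Two estimates follow. The discrepancy at time $T$ is $O(L^{s+d/2})$, and the time integral of the Lipschitz constant of the velocity is $O(TL^{2r})=O(KL^{-d})$. The particles can therefore be compared with the population until $L^d$ is of order $K/\log N$. This is the upper bound in \eqref{eq:new}.

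\subsection{Why an entropy bound gives no more}

For each small $L$ we construct a stationary measure which equals $\pi$ outside a ball of radius $O(L)$. It contains a heavy atom, and a light atom balanced on a ridge of the potential. Relocating mass $1/N$ upsets this balance within time $O(L^{-2r}\log N)$ and produces a discrepancy of order $L^{s+d/2}$. Smoothing at a scale polynomially small in $N$ preserves the effect and costs entropy $O(L^d\log N)$. Since $N$ samples cannot reliably distinguish the two smoothed laws, the particles must miss one of the two population trajectories.

\subsection{Results and scope}

Theorem~\ref{thm:upper} improves each of the four rates in the main theorem of \cite{TdH}, for the same dynamics and under weaker hypotheses. For example, take $d=2$ and $r=12$, the smallest order allowed there. The discrepancy exponent rises from $1/2$ to $7$, and the $W_1$ exponent from $1/28$ to $7/13$.

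Theorem~\ref{thm:lower} shows that the discrepancy rate, the population discrepancy decay, and the comparison horizon are all optimal on entropy balls. It also excludes a polynomial $W_1$ rate on these balls. The laws in the particle lower bound depend on $N$. This is necessary at the exact order \eqref{eq:new}, because every fixed law satisfies the upper bound with $o$ in place of $O$. We do not determine the best rate for an individual smooth law.

\subsection{Relation to existing work}

The dynamics is a maximum mean discrepancy (MMD) gradient flow in the sense of Arbel et al.\ \cite{AKSG}, with a kernel that smooths the inverse generator used by Chewi et al.\ \cite{Chewi}. From \cite{TdH} we take the model, its two dissipation identities, and the stitching inequality that controls the times after the comparison horizon.

For the population, Lin and Rigollet \cite{LR} prove energy decay $o(t^{-1})$ for a large class of spectrally nonnegative kernels, with uniform target and $L^p$ data, $p>1$. They show that the exponent cannot be improved across that class. At a fixed order $r$ we obtain $o(t^{-1-2/(2r+d)})$. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove faster rates for Sobolev kernels on the torus, for positive regular data near the target. We follow their idea of interpolating the energy between its dissipation and a stronger norm. In our argument the entropy dissipation supplies both the stronger norm and the substitute for positivity. The sampling inequality is a variant of those used in scattered data approximation \cite{NWW}.

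For particles, Glasgow and Bruna \cite{GB} use the fact that the interaction part of the Hessian is nonnegative, so that only the Hessian of the potential amplifies errors. Our stability lemma rests on the same fact. They obtain polynomial uniform bounds when the square root of the loss is integrable in time. Lee and Ghosal \cite{LG} control the integrated velocity gradient for the Coulomb kernel with smooth positive data. The general SVGD bounds of Balasubramanian, Banerjee and Korba \cite{BBK} concern time averages, while Banerjee and Kim \cite{BK} obtain polynomial rates after adding Langevin noise.

Han-Kwan and Nguyen \cite{HN} used an unstable equilibrium to show that the Vlasov mean-field limit can fail at times of order $\log N$. Our lower bound shares this mechanism. Here the equilibrium must approach the target as $N$ grows, and its instability must be followed with constants independent of its scale. The link between interaction energies and obstacle problems is known; see \cite{CDM}. Energy proofs of compact support for higher-order equations go back to Bernis \cite{Bernis}. The last step is Le Cam's two-point method \cite[Chapter~2]{Tsy}.

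\begin{table}[ht]
\centering\small
\caption{Comparison at fixed entropy. A star marks an order that is optimal over the entropy ball when $r>d/2+1$.}
\begin{tabular}{@{}lll@{}}
\toprule
&Teolis and de Hoop \cite{TdH}&This paper\\
\midrule
Initial law&smooth density&finite entropy\\
Integer order&$r\ge2d+7+\lceil d/2\rceil$&$r>d/2$\\
$\E\sup_t\D(\mu_t^N,\rho_t)$&$(\log N)^{-1/2}$&$(\log N)^{-1/2-(r+1)/d}$\quad$\star$\\
$\E\sup_tW_1(\mu_t^N,\rho_t)$&$(\log N)^{-1/(2r+4)}$&$(\log N)^{-1/d-1/(2r+2)}$\\
$\D(\rho_t,\pi)$&$t^{-1/2}$&$t^{-1/2-1/(2r+d)}$\quad$\star$\\
Comparison horizon&$\log N$&$(\log N)^{1+2r/d}$\quad$\star$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization of the proof}

Section~\ref{sec:frame} states the two theorems. Sections~\ref{sec:pop} and~\ref{sec:upper} prove the upper bounds. Section~\ref{sec:obs} studies the energy minimizer around two pinned atoms, Section~\ref{sec:saddle} places the atoms at a saddle, and Section~\ref{sec:lower} derives the lower bounds. The appendices contain the Sobolev estimates and a zero count for the limiting obstacle problem.

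\section{Framework and main results}\label{sec:frame}

We first fix the Sobolev scale and write both the particles and the population as solutions of one equation on probability measures.

\subsection{Target, Sobolev norms, and kernel}

Let $\X$ be a compact connected smooth Riemannian $d$-manifold without boundary, and let $\pi=p\,\mathrm{vol}$ be a probability measure with $p$ smooth and positive. The operator $\A=-p^{-1}\nabla\cdot(p\nabla)$ has an $L^2(\pi)$-orthonormal eigenbasis $(\varphi_n)$ with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Fix an integer $r>d/2$ and put
\[
s=r+1,\qquad\Pop=\A(1+\A)^r.
\]
Unless stated otherwise, constants $c,C>0$ depend only on $(\X,\pi,r)$ and Lebesgue norms refer to $\pi$.

We norm $H^a(\X)$ by $\norm g_a^2=\sum_n(1+\lambda_n)^a\pi(g\varphi_n)^2$. For a signed measure $\sigma$ we use the same formula with coefficients $\sigma(\varphi_n)$. Let $\ip gh_\Hc=\int g\,\Pop h\dd\pi$, extended by continuity to $H^s$. Then $\norm g_\Hc\asymp\norm{g-\pi(g)}_s$. The Green--Bessel kernel, potential, and discrepancy are
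\[
\G(x,y)=\sum_{n\ge1}\frac{\varphi_n(x)\varphi_n(y)}{\lambda_n(1+\lambda_n)^r},\qquad
\Phi_\mu=\int\G(\cdot,y)\,\mu(\mathrm dy),\qquad
\D(\mu,\nu)=\norm{\Phi_\mu-\Phi_\nu}_\Hc .
\]
For probability measures, $\D(\mu,\nu)\asymp\norm{\mu-\nu}_{-s}$ and
\begin{equation}\label{eq:rep}
\ip{\Phi_\mu}g_\Hc=(\mu-\pi)(g),\qquad g\in H^s.
\end{equation}
The map $y\mapsto\delta_y$ is $C^j$ into $H^{-a}$ for $a>j+d/2$. Hence $\G\in C^k(\X\times\X)$ for every integer $k<2s-d$, and in particular $\G\in C^2$. The embeddings $H^s\subset C^1$, $H^{s+1}\subset C^2$ and $H^r\subset C^{1/3}$ give
\begin{equation}\label{eq:lip}
\begin{split}
\norm{\nabla(\Phi_\mu-\Phi_\nu)}_\infty&\le C\D(\mu,\nu)\le CW_1(\mu,\nu),\\
\norm{\nabla^2(\Phi_\mu-\Phi_\nu)}_\infty&\le C\norm{\mu-\nu}_{-r}\le CW_1(\mu,\nu)^{1/3}.
\end{split}
\end{equation}

\subsection{The dynamics}

A \emph{solution} is a curve of probability measures of the form
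\begin{equation}\label{eq:flow}
\nu_t=(X_t)_\#\nu_0,\qquad\dot X_t=-\nabla\Phi_{\nu_t}(X_t),\qquad X_0=\mathrm{id}.
\end{equation}
Since $\G\in C^2$, the usual fixed-point argument \cite{Dob} gives a unique global solution for each $\nu_0$, and each $X_t$ is a $C^1$ diffeomorphism. We write $\rho_t$ for the solution from $\rho_0$, and $\mu^N_t$ for the solution from the empirical measure of $N$ independent samples of $\rho_0$. The atoms of $\mu^N_t$ solve
\[
\dot X^N_i=-\frac1N\sum_{j=1}^N\nabla_x\G(X^N_i,X^N_j).
\]
This is the Green--Bessel SVGD system of \cite{TdH}.

\subsection{The upper bound}

Set
\[
\alpha=\frac12+\frac1{2r+d},\qquad\beta=\frac12+\frac{r+1}d,\qquad
T_{N,K}=\Bigl(\frac{\log N}K\Bigr)^{2r/d}\log N.
\]

\begin{theorem}[Uniform-in-time chaos from finite entropy]\label{thm:upper}
Let $r>d/2$ be an integer, let $K\ge1$, and suppose $\KL(\rho_0\mid\pi)\le K$. For all $N\ge2$ and $T>0$,
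\begin{align}
\E\sup_{t\ge0}\D(\mu^N_t,\rho_t)&\le C(K/\log N)^\beta,\label{eq:uD}\\
\E\sup_{t\ge0}W_1(\mu^N_t,\rho_t)&\le C(K/\log N)^{\beta/s},\label{eq:uW}\\
\D(\rho_T,\pi)+W_1(\rho_T,\pi)^s&\le C(K/T)^\alpha,\label{eq:uP}\\
\E\sup_{t\ge T}W_1(\mu^N_t,\pi)&\le C\bigl[(K/\log N)^\beta+(K/T)^\alpha\bigr]^{1/s}.\label{eq:uL}
\end{align}
If $K\le\log N$, then also
\begin{equation}\label{eq:uT}
\E\sup_{t\le cT_{N,K}}W_2(\mu^N_t,\rho_t)\le CN^{-1/(2d+8)}.
\end{equation}
For each fixed $\rho_0$, the left sides of \eqref{eq:uD}, \eqref{eq:uW} and \eqref{eq:uP} are $o((\log N)^{-\beta})$, $o((\log N)^{-\beta/s})$ and $o(T^{-\alpha})$, respectively.
\end{theorem}

Labelled particles inherit \eqref{eq:uL}. By \cite[Proposition~E.1]{TdH}, the law of $k\le N$ of them is within $k\,\E W_1(\mu_t^N,\pi)+k(k-1)\operatorname{diam}(\X)/(2N)$ of $\pi^{\otimes k}$, in $W_1$ for the additive product metric.

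\subsection{The matching lower bound}

\begin{theorem}[Optimality on entropy balls]\label{thm:lower}
Let $r>d/2+1$ be an integer. There is $N_0=N_0(\X,\pi,r)$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $N\ge N_0$ and $1\le K\le\log N$, there are a law $\rho_0$ with smooth positive density and $\KL(\rho_0\mid\pi)\le K$, and a deterministic time $\tau\le CT_{N,K}$, such that
\[
\E\,\D(\mu^N_\tau,\rho_\tau)\ge c(K/\log N)^\beta,\qquad
\E\,W_1(\mu^N_\tau,\rho_\tau)\ge c(K/\log N)^{1+1/d}.
\]
\item For $T\ge K\ge1$, there is a law $\rho_0$ with smooth positive density and $\KL(\rho_0\mid\pi)\le K$ such that $\D(\rho_T,\pi)\ge c(K/T)^\alpha$.
\end{enumerate}
\end{theorem}

Together the theorems prove \eqref{eq:new} in the range of (i), with the time supremum either inside or outside the expectation. They also show that no bound polynomial in $N$ can hold in \eqref{eq:uT} once $c$ is replaced by a large constant.

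\section{Two dissipations and population relaxation}\label{sec:pop}

The aim of this section is to bound the energy and the Hessian of the potential by the two dissipation rates, and then to integrate in time. For a probability measure $\nu$, write
\[
E(\nu)=\tfrac12\D(\nu,\pi)^2,\quad J(\nu)=\int|\nabla\Phi_\nu|^2\dd\nu,\quad
I(\nu)=\norm{\nu-\pi}_{-r}^2,\quad M(\nu)=\norm{\nabla^2\Phi_\nu}_\infty .
\]
All four are bounded by a constant. The following identities are those of \cite[Section~4]{TdH}; we check that they need no smoothness of the data.

\begin{lemma}[Dissipation]\label{lem:diss}
Every solution satisfies $\frac{\mathrm d}{\mathrm dt}E(\nu_t)=-J(\nu_t)$ and $\int_0^\infty I(\nu_t)\dd t\le\KL(\nu_0\mid\pi)$.
\end{lemma}

\begin{proof}
For the first identity, differentiate $E(\nu_t)=\frac12\iint\G(X_t(x),X_t(y))\,\nu_0(\mathrm dx)\nu_0(\mathrm dy)$. For the second, we may assume $\nu_0=f_0\pi$ has finite entropy. Liouville's formula gives $\nu_t=f_t\pi$ with
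\[
f_t(X_t)=f_0\exp\Bigl(-\int_0^t\A\Phi_{\nu_u}(X_u)\dd u\Bigr).
\]
Take logarithms and integrate against $\nu_0$. The eigenfunction series of $\A\Phi_\nu$ converges in $H^r\subset C^0$, so $\int\A\Phi_\nu\dd\nu=I(\nu)$. Thus $0\le\KL(\nu_t\mid\pi)=\KL(\nu_0\mid\pi)-\int_0^tI(\nu_u)\dd u$.
\end{proof}

\subsection{Coercivity without a positive density}

The next inequality is proved in Appendix~\ref{app:sob}. The freedom to discard a small mass will be needed for the lower bound.

\begin{lemma}[Sampling inequality]\label{lem:samp}
Let $a,b\in\{r,s\}$ and $\ell>0$. Suppose that $\nu$ is a probability measure with $\norm{\nu-\pi}_{-b}\le\ell^{b+d/2}$, and that $0\le\sigma\le\nu$ with $(\nu-\sigma)(\X)\le\ell^d$. Then every $g\in H^{a+1}$ with $\pi(g)=0$ satisfies
\[
\norm g_1^2\le C\Bigl(\int|\nabla g|^2\dd\sigma+\ell^{2a}\norm g_{a+1}^2\Bigr).
\]
\end{lemma}

\begin{lemma}[Static bounds]\label{lem:static}
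Let $\theta=(1+d/2)/s\in(0,1)$. For every probability measure,
\begin{equation}\label{eq:static}
E\le C\bigl(J^{1/s}I^{r/s}+I^{2\alpha}\bigr),\qquad
M\le C\bigl(J^{(1-\theta)/2}I^{\theta/2}+I^{2r/(2r+d)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $I>0$ and define $\ell$ by $I=\ell^{2r+d}$. The potential $\Phi$ satisfies $\norm\Phi_{s+1}^2\asymp I$. Lemma~\ref{lem:samp} with $a=s$, $b=r$ and $\sigma=\nu$ gives $\norm\Phi_1^2\le C(J+\ell^{2s}I)$. Insert these bounds into
\[
\norm\Phi_s\le\norm\Phi_1^{1/s}\norm\Phi_{s+1}^{r/s},\qquad
\norm{\nabla^2\Phi}_\infty\le C\norm\Phi_1^{1-\theta}\norm\Phi_{s+1}^\theta,
\]
which are H\"older's inequality and \eqref{eq:agmon}. The terms without $J$ are $\ell^2I=I^{2\alpha}$ and $\ell^{s(1-\theta)}I^{1/2}=\ell^{2r}$, since $s(1-\theta)=r-d/2$.
\end{proof}

\subsection{Decay of the energy and of the Hessian}

\begin{proposition}[Population relaxation]\label{prop:pop}
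Let $\KL(\rho_0\mid\pi)\le K$ with $K\ge1$, and put $L_T=(K/T)^{1/(2r+d)}$. For all $T>0$,
\begin{equation}\label{eq:pop}
E(\rho_T)\le CL_T^{2s+d}=C(K/T)^{2\alpha},\qquad\int_0^TM(\rho_t)\dd t\le CTL_T^{2r}.
\end{equation}
Moreover $E(\rho_T)=o(T^{-2\alpha})$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Let $y(T)=E(\rho_T)/L_T^{2s+d}$ and $k(T)=K^{-1}\int_T^{2T}I(\rho_t)\dd t\le1$. For $T\ge K$ we have $L_T\le1$, and hence $1/T\le L_T^{2r}$. By Lemma~\ref{lem:diss}, the averages of $J$ and $I$ over $[T,2T]$ satisfy
\begin{equation}\label{eq:avg}
\bar J\le y(T)L_T^{2s}L_T^{2r+d},\qquad\bar I=k(T)L_T^{2r+d}.
\end{equation}
At some time in this interval, both $J\le3\bar J$ and $I\le3\bar I$. Apply \eqref{eq:static} at that time and use the monotonicity of $E$ to get
\begin{equation}\label{eq:rec}
y(2T)\le C\bigl(y(T)^{1/s}k(T)^{r/s}+k(T)^{2\alpha}\bigr),\qquad T\ge K.
\end{equation}
Since $y\le C$ on $(0,2K]$ and $1/s<1$, induction bounds $y$ by a constant on $(0,\infty)$. As $k(T)\to0$, \eqref{eq:rec} then gives $y(T)\to0$.

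For $T\ge K$, H\"older's inequality, \eqref{eq:static} and \eqref{eq:avg} yield
\[
\int_T^{2T}M\dd t\le CT\bigl(\bar J^{(1-\theta)/2}\bar I^{\theta/2}+\bar I^{2r/(2r+d)}\bigr)\le CTL_T^{2r}.
\]
The final bound also holds for $T\le K$, because $M\le C$ and $L_T\ge1$. The quantity $TL_T^{2r}$ is proportional to $T^{d/(2r+d)}$, so we can sum over the dyadic subintervals of $(0,T]$.
\end{proof}

\section{Long-horizon comparison and the upper bound}\label{sec:upper}

To use Proposition~\ref{prop:pop}, we need a stability estimate whose exponential factor involves only one of the two solutions.

\begin{lemma}[Stability]\label{lem:stab}
Any two solutions satisfy
\[
\sup_{t\le T}W_2(\mu_t,\nu_t)\le C(1+T)^3\exp\Bigl(\int_0^TM(\nu_t)\dd t\Bigr)W_2(\mu_0,\nu_0).
\]
\end{lemma}

\begin{proof}
The function $W(t)=W_2(\mu_t,\nu_t)$ is Lipschitz. Fix $t$ and transport an optimal coupling of $\mu=\mu_t$ and $\nu=\nu_t$ by the two flows. Let $\gamma:[0,1]\to\X$ be a minimizing geodesic from $x$ to $y$. By the first variation formula, the upper right derivative of $\frac12\dist^2$ for this pair is at most
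\[
\nabla\Phi_\mu(x)\cdot\dot\gamma(0)-\nabla\Phi_\nu(y)\cdot\dot\gamma(1).
\]
Put $h=\Phi_\mu-\Phi_\nu$. Taylor's formula along $\gamma$ bounds this expression by
\[
h(y)-h(x)+\tfrac12\bigl(M(\mu)+M(\nu)\bigr)\dist(x,y)^2.
\]
The difference $h(y)-h(x)$ integrates to $-\D(\mu,\nu)^2\le0$. Using \eqref{eq:lip}, we obtain almost everywhere
\[
W'\le\bigl(M(\nu_t)+C_1W^{1/3}\bigr)W.
\]
Let $Z=W(0)\exp(1+\int_0^TM(\nu_t)\dd t)$. If $Z<(C_1(1+T))^{-3}$, Gr\"onwall's lemma and continuity give $W\le Z$ on $[0,T]$. Otherwise $W\le\operatorname{diam}\X\le C(1+T)^3Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Partition $\X$ into at most $C\delta^{-d}$ cells of diameter at most $\delta$. Matching mass within cells and using the binomial variance gives
$\E W_2(\mu^N_0,\rho_0)^2\le\delta^2+C(\delta^{-d}/N)^{1/2}$.
With $\delta=N^{-1/(d+4)}$, this yields $\E W_2(\mu_0^N,\rho_0)\le CN^{-1/(d+4)}$.

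Suppose $K\le\log N$, since otherwise \eqref{eq:uD} is trivial. At $S=cT_{N,K}$ we have
\[
SL_S^{2r}=c^{d/(2r+d)}\log N,\qquad L_S=c^{-1/(2r+d)}(K/\log N)^{1/d}.
\]
By \eqref{eq:pop}, we can fix $c$ so that $\exp\int_0^SM(\rho_t)\dd t\le N^{1/(4d+16)}$. Also $(1+S)^3\le CN^{1/(4d+16)}$. Lemma~\ref{lem:stab} now proves \eqref{eq:uT}.

For $t\ge S$ we stitch as in \cite[Lemma~5.1]{TdH}. The energy decreases along both solutions, so
\[
\D(\mu^N_t,\rho_t)\le\D(\mu^N_S,\pi)+\D(\rho_S,\pi)\le\D(\mu^N_S,\rho_S)+2\D(\rho_S,\pi).
\]
Together with \eqref{eq:lip} and \eqref{eq:uT}, this gives
\[
\E\sup_{t\ge0}\D(\mu^N_t,\rho_t)\le CN^{-1/(2d+8)}+2\D(\rho_S,\pi).
\]
Since $(s+d/2)/d=\beta$, Proposition~\ref{prop:pop} proves \eqref{eq:uD} and its $o$ version. The remaining claims follow from the inequality $W_1\le C\D^{1/s}$ in \eqref{eq:W1D}, Jensen's inequality, Proposition~\ref{prop:pop}, and the triangle inequality.
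\end{proof}

\section{Pinned atoms and an obstacle problem}\label{sec:obs}

From here through Section~\ref{sec:lower} we assume $r>d/2+1$. Then $s\ge3$, $H^s\subset C^2$, and $\G\in C^3$. We pin two atoms and let the rest of the mass minimize the energy. The minimizer differs from $\pi$ only near the atoms, which is what will keep its entropy cost low after smoothing.

For small $L>0$, $\kappa\in[0,1]$ and $x,y\in\X$, let $\Cc(x,y)$ be the set of probability measures
\[
\nu=L^d(\delta_x+\kappa\delta_y)+\sigma,\qquad\sigma\ge0.
\]
We call $\sigma$ the free part of $\nu$. The energy is continuous and strictly convex on this compact convex set. Let $\nu_{x,y}$ be its minimizer, and put
\[
e(x,y)=E(\nu_{x,y}),\qquad w_{x,y}=\Phi_{\nu_{x,y}}-\min\Phi_{\nu_{x,y}}\ge0.
\]
The first-order condition says that $w_{x,y}$ vanishes on the support of the free part of $\nu_{x,y}$.

\subsection{Size and support of the minimizer}

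\begin{lemma}[Localization]\label{lem:loc}
For each $R_0$ there is $R$ such that the following holds for all sufficiently small $L$, uniformly in $\kappa\in[0,1]$ and $\dist(x,y)\le R_0L$. The function $w=w_{x,y}$ satisfies
\begin{equation}\label{eq:wsize}
e(x,y)\le CL^{2s+d},\qquad\norm w_j\le CL^{2s+d/2-j}\ \ (0\le j\le s),\qquad\norm{\nabla^2w}_\infty\le CL^{2r}.
\end{equation}
Outside $B(x,RL)$ we have $w=0$ and $\nu_{x,y}=\pi$.
\end{lemma}

\begin{proof}
Write $\mathcal Q(g)=\norm g_\Hc^2+\norm g_{L^1}$. Taking $g=w$ in \eqref{eq:rep}, and then using \eqref{eq:agmon} and \eqref{eq:nash}, gives for $0<\ell\le1$
\[
\mathcal Q(w)=L^d\bigl(w(x)+\kappa w(y)\bigr)\le CL^d\bigl(\ell^{-d}\norm w_{L^1}+\ell^{s-d/2}\norm w_\Hc\bigr).
\]
Choosing $\ell$ to be a large multiple of $L$ gives $\mathcal Q(w)\le CL^{2s+d}$. The same two inequalities with $\ell=L$ prove \eqref{eq:wsize}.

For the support, let $\Gamma>R_0$ be large, and let $L$ be so small that $3\Gamma L$ is less than both $1$ and the injectivity radius. Put $B_k=B(x,(2-2^{-k})\Gamma L)$ and $\chi_0=1$. Choose smooth $\chi_{k+1}:\X\to[0,1]$, equal to $0$ on $B_k$ and to $1$ outside $B_{k+1}$, with $|\nabla^j\chi_{k+1}|\le C(2^k/(\Gamma L))^j$ for $j\le s$. Define $w_k$, $\ell_k$ and $q_k$ by
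\[
w_k=\chi_kw,\qquad\mathcal Q(w_k)=\ell_k^{2s+d},\qquad q_k=2^k\ell_k/(\Gamma L).
\]
Since $\Pop=\sum_{j=1}^s\binom r{j-1}\A^j$, there is a vector-valued differential operator $\mathsf S$ of order $s$ with $\ip gh_\Hc=\int\mathsf Sg\cdot\mathsf Sh\dd\pi$. Write $\chi=\chi_{k+1}$ and $b_k=\norm{[\mathsf S,\chi]w_k}_{L^2}$. If $q_k\le1$, Leibniz's rule and \eqref{eq:nash} with $\ell=\ell_k$ give
\[
b_k\le C\sum_{j<s}\Bigl(\frac{2^k}{\Gamma L}\Bigr)^{s-j}\norm{w_k}_j\le Cq_k\mathcal Q(w_k)^{1/2}.
\]
The function $\chi w$ vanishes on $\supp\nu_{x,y}$, and $w=w_k$ on $\supp\chi$. Testing \eqref{eq:rep} with $\chi w$ therefore gives
\[
\int\chi|\mathsf Sw|^2\dd\pi+\norm{\chi w}_{L^1}=-\int\mathsf Sw_k\cdot[\mathsf S,\chi]w_k\dd\pi\le\mathcal Q(w_k)^{1/2}b_k.
\]
Also $\norm{\chi w}_\Hc^2\le2\int\chi|\mathsf Sw|^2\dd\pi+2b_k^2$. Hence $\mathcal Q(w_{k+1})\le Cq_k\mathcal Q(w_k)$.

When $q_k$ is below a fixed constant, this implies $\ell_{k+1}\le\ell_k/2$ and $q_{k+1}\le q_k$. Since $q_0\le C/\Gamma$, a large $\Gamma$ forces $\ell_k\to0$. Thus $w=0$ outside $B(x,2\Gamma L)$. Finally, $\nu_{x,y}-\pi=(\Pop w)\pi$ in the sense of distributions and $\Pop$ is local, so $R=3\Gamma$ works.
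\end{proof}

\subsection{The limiting profile}

Let $L_x=p(x)^{-1/d}L$, and identify $T_x\X$ with $\R^d$ by any orthonormal frame.

\begin{lemma}[Blow-up]\label{lem:blow}
There is a unique compactly supported $U\in H^s(\R^d)$ such that
\begin{equation}\label{eq:U}
U\ge0,\qquad\varsigma:=(-\Delta)^sU+1-\delta_0\ \text{ is a nonnegative measure},\qquad\int U\dd\varsigma=0.
\end{equation}
It is radial, and $U(0)>0$. For each $R_0$, the functions $z\mapsto L_x^{-2s}w_{x,y}(\exp_x(L_xz))$ converge to $U$ in $C^2_{\mathrm{loc}}$ as $(L,\kappa)\to0$, uniformly over $\dist(x,y)\le R_0L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}, the rescaled functions, extended by zero outside the chart, are supported in a fixed ball and bounded in $H^s$. Along any sequence with $(L,\kappa)\to0$, a subsequence converges weakly in $H^s$ and strongly in $C^2$ to some $U\ge0$. In the coordinate $z$, the coefficients of $L_x^{2s}\Pop$ converge smoothly on compact sets to those of $(-\Delta)^s$, and the density of $L^{-d}\pi$ converges smoothly to $1$. The free parts, multiplied by $L^{-d}$, therefore converge to $\varsigma$ in distributions. They are nonnegative, so they also converge vaguely. This proves \eqref{eq:U}.

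If $(U',\varsigma')$ is a second solution, then
\[
\norm{U-U'}_{\dot H^s}^2=\int(U-U')\dd(\varsigma-\varsigma')=-\int U\dd\varsigma'-\int U'\dd\varsigma\le0.
\]
Uniqueness implies radial symmetry and the asserted uniform convergence. Finally $U(0)=\norm U_{\dot H^s}^2+\int U$, and $U\ne0$ because $1-\delta_0$ is not a nonnegative measure.
\end{proof}

We also write $U$ for the radial profile. The instability comes from the following property, proved in Appendix~\ref{app:ridge}.

\begin{lemma}[A nondegenerate ridge]\label{lem:ridge}
There is $\varrho_0>0$ with $U'(\varrho_0)=0$ and $U''(\varrho_0)<0$.
\end{lemma}

\section{An unstable stationary state at each small scale}\label{sec:saddle}

We now put the light atom on the ridge around the heavy one. Translating or rotating the pair changes the energy very little, so we cannot rely on a nondegenerate critical point. Instead we maximize over the distance between the atoms and minimize over the other variables. This choice gives a gradient inequality at all lower energies.

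Fix $0<\varrho_-<\varrho_0<\varrho_+$ so that $U>0$ and $U''<0$ on $[\varrho_-,\varrho_+]$. Put
\[
Z_x=[\varrho_-L_x,\varrho_+L_x],\qquad\mathcal B=\{(x,y):\dist(x,y)\in Z_x\},
\]
and take $R_0=\varrho_+\max p^{-1/d}$. By Lemma~\ref{lem:blow}, there is $c_0>0$ such that the following hold for all small $\kappa>0$ and $L$. If $(x,y)\in\mathcal B$, $w=w_{x,y}$, and $\gamma$ is the unit-speed geodesic from $x$ through $y$, then
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} $(w\circ\gamma)''\le-c_0L^{2r}$ on $Z_x$;
\item\label{R2} $(w\circ\gamma)'$ is positive within $c_0L$ of the left endpoint of $Z_x$, and negative within $c_0L$ of the right endpoint;
\item\label{R3} the balls $B(x,c_0L)$ and $B(y,c_0L)$ are disjoint, and $w>0$ on both.
\end{enumerate}
Constants in this section are independent of $\kappa$ and $L$.

Suppose $\nu\in\Cc(x,y)$ has free part $\sigma$ and $E(\nu)\le CL^{2s+d}$. Lemma~\ref{lem:samp} applies with $a=r$, $b=s$, and $\ell$ a multiple of $L$. Combining it with \eqref{eq:agmon} gives
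\begin{equation}\label{eq:S}
L^d\norm{\nabla g}_\infty^2+L^{d+2}\norm{\nabla^2g}_\infty^2\le C\Bigl(\int|\nabla g|^2\dd\sigma+L^{2r}\norm g_\Hc^2\Bigr),\qquad g\in H^s.
\end{equation}

\subsection{A saddle and a gradient inequality}

We use Danskin's theorem \cite{Danskin} in the following form. Suppose that $F(u,v)$ and $\nabla_uF(u,v)$ are jointly continuous, that $v$ ranges over a compact metric space, and that $F(u,\cdot)$ has a unique minimizer for each $u$. Then $\min_vF(u,v)$ is $C^1$, and its gradient is $\nabla_uF$ at the minimizer. The same holds for maxima. In particular, $e$ is $C^1$ and
\begin{equation}\label{eq:dan}
\nabla_xe=L^d\nabla w_{x,y}(x),\qquad\nabla_ye=\kappa L^d\nabla w_{x,y}(y).
\end{equation}

\begin{proposition}[The stationary state]\label{prop:saddle}
For small $\kappa>0$ and $L$, there is $(x_*,y_*)\in\mathcal B$ such that $\nu_*=\nu_{x_*,y_*}$ satisfies $\nabla\Phi_{\nu_*}=0$ on $\supp\nu_*$. Moreover,
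\begin{equation}\label{eq:loj}
J(\nu)\ge cL^{2r}\bigl(E(\nu_*)-E(\nu)\bigr)
\end{equation}
whenever $\nu\in\Cc(x,y)$ with $\dist(x,x_*)\le c_0L/4$ and $\dist(y,y_*)\le c_0L/4$.
\end{proposition}

\begin{proof}
\emph{Step 1: one ray.} Fix $x$ and a unit-speed geodesic $\gamma$ from $x$. Let $\bar z$ maximize $e(x,\gamma(z))$ over $Z_x$, and write $\bar\nu=\nu_{x,\gamma(\bar z)}$ and $\bar w=w_{x,\gamma(\bar z)}$. By \eqref{eq:dan} and \ref{R2}, $\bar z$ is at least $c_0L$ from the endpoints, and $(\bar w\circ\gamma)'(\bar z)=0$.

Let $z\in Z_x$, and let $\nu\in\Cc(x,\gamma(z))$ have free part $\sigma$ and energy deficit $\Theta=E(\bar\nu)-E(\nu)\ge0$. Put
\[
V=\kappa L^{d+4r}(z-\bar z)^2,\qquad
J_0=\int|\nabla\Phi_\nu|^2\dd\sigma+\kappa L^d|(\Phi_\nu\circ\gamma)'(z)|^2\le J(\nu).
\]
We claim that
\begin{equation}\label{eq:ray}
L^{2r}\Theta\le CV\qquad\text{and}\qquad V\le CJ_0.
\end{equation}
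With $h=\Phi_\nu-\Phi_{\bar\nu}$, the expansion of the quadratic energy reads
\[
-\Theta=\int\bar w\dd\sigma+\kappa L^d\bigl[\bar w(\gamma(z))-\bar w(\gamma(\bar z))\bigr]+\tfrac12\norm h_\Hc^2.
\]
The bracket is $O(L^{2r}(z-\bar z)^2)$ by \eqref{eq:wsize}. Hence
\begin{equation}\label{eq:three}
L^{2r}\Bigl(\Theta+\int\bar w\dd\sigma+\norm h_\Hc^2\Bigr)\le CV.
\end{equation}
All three terms are nonnegative, so the first claim follows.

Taylor's formula for $\bar w\ge0$, along the geodesic in the direction $-\nabla\bar w$, gives $|\nabla\bar w|^2\le2\norm{\nabla^2\bar w}_\infty\bar w\le CL^{2r}\bar w$. By \eqref{eq:three}, $\int|\nabla h|^2\dd\sigma\le2J_0+CV$. Then \eqref{eq:S} and \eqref{eq:three} give $L^d\norm{\nabla h}_\infty^2\le C(J_0+V)$. On the other hand, \ref{R1} implies
\[
c_0L^{2r}|z-\bar z|\le|(\bar w\circ\gamma)'(z)|\le|(\Phi_\nu\circ\gamma)'(z)|+\norm{\nabla h}_\infty.
\]
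Square and multiply by $\kappa L^d$ to obtain $c_0^2V\le2J_0+C\kappa(J_0+V)$. For small $\kappa$ this proves \eqref{eq:ray}.

\emph{Step 2: choice of the ray.} The maximizer $\bar z$ is unique. Indeed, if $z$ is another one, then $\nu=\nu_{x,\gamma(z)}$ has $\Theta=0$ and $J_0=0$, so $V=0$.

Parametrize $\mathcal B$ by $y=\exp_x(\varrho L_x\omega)$, with $(x,\omega)$ in the unit tangent bundle and $\varrho\in[\varrho_-,\varrho_+]$. By Danskin's theorem, $\max_\varrho e$ is a $C^1$ function of $(x,\omega)$. Let $(x_*,y_*)$ realize $\min_{(x,\omega)}\max_\varrho e$. All derivatives of $e$ vanish there. By \eqref{eq:dan}, $\nabla\Phi_{\nu_*}$ vanishes at both atoms. It also vanishes on the support of the free part, which consists of minimum points.

Finally, for small $L$, every pair $(x,y)$ in the statement lies in $\mathcal B$. The maximum of $e$ along its ray is at least $E(\nu_*)$. Thus \eqref{eq:ray} gives \eqref{eq:loj} when $E(\nu)\le E(\nu_*)$, and the other case is trivial.
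\end{proof}

\subsection{The unstable mode}

Write $w_*=w_{x_*,y_*}$, and let $\sigma_*$ be the free part of $\nu_*$. By \ref{R3}, each pinned atom is the only mass of $\nu_*$ in the ball of radius $c_0L$ around it. Unmarked norms and inner products of vector fields refer to $L^2(\nu_*)$. For such a field $\xi$, define
\[
h_\xi=\int\nabla_b\G(\cdot,b)\cdot\xi(b)\,\nu_*(\mathrm db),\qquad\Lc\xi=(\nabla^2w_*)\xi+\nabla h_\xi .
\]
Then $\ip{h_\xi}g_\Hc=\ip\xi{\nabla g}$ for $g\in H^s$, and so $\norm{h_\xi}_{C^1}\le C\norm\xi$. The operator $\Lc$ is bounded and self-adjoint, with
\begin{equation}\label{eq:form}
\ip{\Lc\xi}\xi=\int\nabla^2w_*(\xi,\xi)\dd\nu_*+\norm{h_\xi}_\Hc^2.
\end{equation}

\begin{proposition}[Linear instability]\label{prop:lin}
For small $\kappa>0$ and $L$, the bottom of the spectrum of $\Lc$ is an eigenvalue $-\lambda$ with $cL^{2r}\le\lambda\le CL^{2r}$. A corresponding unit eigenvector $\psi$ satisfies $\osc h_\psi\ge c\kappa L^{2s}$.
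\end{proposition}

\begin{proof}
Let $n$ be the unit tangent at $y_*$ to the geodesic from $x_*$. The expression in parentheses in \eqref{eq:S}, with $\sigma=\sigma_*$, is a squared Hilbert norm on centered functions in $H^s$. By \eqref{eq:S} and the Riesz theorem, there is a centered $q$ such that
\[
\kappa L^d\,n\cdot\nabla g(y_*)=\int\nabla q\cdot\nabla g\dd\sigma_*+L^{2r}\ip qg_\Hc\qquad(g\in H^s),
\]
and $\int|\nabla q|^2\dd\sigma_*+L^{2r}\norm q_\Hc^2\le C\kappa^2L^d$. Let $\xi$ equal $n$ at $y_*$, zero at $x_*$, and $-\nabla q$ on $\supp\sigma_*$. Then $h_\xi=L^{2r}q$. By \ref{R1}, \eqref{eq:wsize} and \eqref{eq:form},
\[
\ip{\Lc\xi}\xi\le-(c_0\kappa-C\kappa^2)L^{d+2r},\qquad\norm\xi^2\le(\kappa+C\kappa^2)L^d.
\]
For small $\kappa$, the bottom of the spectrum is therefore at most $-cL^{2r}$.

Since $\nabla^2w_*\ge0$ on $\supp\sigma_*$, every $\xi$ satisfies
\begin{equation}\label{eq:below}
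\ip{\Lc\xi}\xi\ge-CL^{2r}L^d\bigl(|\xi(x_*)|^2+\kappa|\xi(y_*)|^2\bigr).
\end{equation}
Hence the negative spectral subspace has dimension at most $2d$, the bottom is an eigenvalue $-\lambda$, and $\lambda\le CL^{2r}$.

Taking $\xi=\psi$ in \eqref{eq:below} shows that $|\psi|\ge cL^{-d/2}$ at one of the two atoms. Choose a smooth $g$ supported in the ball of radius $c_0L$ around that atom, whose gradient at the atom is $\psi/|\psi|$, with $|\nabla^jg|\le CL^{1-j}$ for $j\le2s$. Since $\pi(\Pop g)=0$,
\[
c\kappa L^{d/2}\le\ip\psi{\nabla g}=\int h_\psi\,\Pop g\dd\pi\le CL^{d+1-2s}\osc h_\psi.
\]
This is stronger than the stated bound.
\end{proof}

We now fix $\kappa>0$ and $L_0>0$ so that both propositions hold for $L\le L_0$, and so that $\pi(B(x,RL_0))\le1/2$ for all $x$.

\section{From instability to the lower bound}\label{sec:lower}

The two-point method needs a perturbation that is small in total variation, so we cannot simply displace an atom. We show that relocating a small mass excites the unstable mode. The linear theory is needed only until the energy falls below $E(\nu_*)$. After that, \eqref{eq:loj} carries the solution to the full scale $L$.

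\subsection{Escape after relocating mass \texorpdfstring{$1/N$}{1/N}}

Let $\pi^\circ$ be $\pi$ conditioned on the complement of $B(x_*,RL)$. By Lemma~\ref{lem:loc}, $\pi^\circ\le2\sigma_*$.

\begin{proposition}[Escape]\label{prop:escape}
Let $N$ be sufficiently large, let $\eps=1/N$, and suppose $(\log N)^{-2}\le L\le L_0$. There are $a\in\X$ and $\tau\le CL^{-2r}\log N$ such that, in the solution from
\[
\nu_0=\nu_*+\eps(\delta_a-\pi^\circ),
\]
one of the atoms starting at $x_*$ and $y_*$ is at distance exactly $c_0L/4$ from its starting point at time $\tau$. Moreover, $\int_0^\tau M(\nu_t)\dd t\le C\log N$.
\end{proposition}

\begin{proof}
For every $a$ we have $\nu_0\in\Cc(x_*,y_*)$, $\nu_0\ge\nu_*/2$, and $E(\nu_0)\le E(\nu_*)+C\eps$. Put $T=\lambda^{-1}\log N$. Write $u\lessapprox v$ for $u\le C(\log N)^Cv$, so that $L^{-1}\lessapprox1$ and $T\lessapprox1$. We first show that, for some $a$,
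\begin{equation}\label{eq:drop}
\int_0^TJ(\nu_t)\dd t\ge\eps^{2/3}.
\end{equation}
Suppose that \eqref{eq:drop} fails for every $a$. The estimates in Steps 1--3 are uniform in $a$ and in $t\le T$.

\emph{Step 1: the displacement is uniformly small.} Let $X_t$ be the flow in \eqref{eq:flow}, and put $m_t(b)=\dist(X_t(b),b)$. By Cauchy--Schwarz, $\int m_t^2\dd\nu_*\le2T\eps^{2/3}$. Thus $m_t\lessapprox\eps^{1/3}$ at $x_*$ and $y_*$. By \eqref{eq:lip}, the function $u_t=\Phi_{\nu_t}-\Phi_{\nu_*}$ satisfies
\begin{equation}\label{eq:u}
\norm{\nabla u_t}_\infty\le CW_1(\nu_t,\nu_*)\lessapprox\eps^{1/3}.
\end{equation}
Each $b\in\supp\sigma_*$ is a minimum point of $w_*$, and $\norm{w_*}_{C^3}\le C$. So while $m_t(b)$ is small, its upper right derivative is at most $Cm_t(b)^2+\norm{\nabla u_t}_\infty$. Since $T\lessapprox1$, a continuity argument gives $m_t(b)\lessapprox\eps^{1/3}$. On $\supp\nu_*$ we may therefore write $X_t(b)=\exp_b\xi_t(b)$, with $\sup_b|\xi_t(b)|\lessapprox\eps^{1/3}$.

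\emph{Step 2: linearization.} Put $k_t=\G(\cdot,X_t(a))-\Phi_{\pi^\circ}$. Since $\G\in C^3$ and $\pi^\circ\le2\nu_*$, Taylor expansion in the second variable of $\G$ gives
\[
\norm{u_t}_{C^2}\le C(\norm{\xi_t}+\eps),\qquad
\norm{u_t-h_{\xi_t}-\eps k_t}_{C^1}\le C(\norm{\xi_t}+\eps)\norm{\xi_t}.
\]
Now expand $\dot X_t=-\nabla(w_*+u_t)(X_t)$ in normal coordinates at $b$, using $\nabla w_*(b)=0$. The result is
\begin{equation}\label{eq:xi}
\dot\xi_t=-\Lc\xi_t-\eps\nabla k_t+\mathcal R_t,\qquad\xi_0=0,
\end{equation}
where
\[
|\mathcal R_t(b)|\le C\bigl(\sup|\xi_t|+\eps\bigr)\bigl(|\xi_t(b)|+\norm{\xi_t}\bigr).
\]
In particular, $\norm{\mathcal R_t}\lessapprox\eps^{1/3}\norm{\xi_t}$. Since $\Lc\ge-\lambda$ and $T\lessapprox1$, Gr\"onwall's lemma gives $\norm{\xi_t}\lessapprox\eps e^{\lambda t}$. Hence $\norm{\mathcal R_t}\lessapprox\eps^{4/3}e^{\lambda t}$.

Let $\eta=h_\psi-\pi^\circ(h_\psi)$, so that $\norm\eta_{C^1}\le C$. By \eqref{eq:rep}, $\ip\psi{\nabla k_t}=\ip{h_\psi}{k_t}_\Hc=\eta(X_t(a))$. Projecting \eqref{eq:xi} on $\psi$ gives
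\[
\eps\int_0^Te^{-\lambda t}\eta(X_t(a))\dd t=\int_0^Te^{-\lambda t}\ip{\mathcal R_t}\psi\dd t-e^{-\lambda T}\ip{\xi_T}\psi.
\]
As $e^{-\lambda T}=\eps$ and $\norm{\xi_T}\lessapprox\eps^{1/3}$, we conclude that
\begin{equation}\label{eq:proj}
\Bigl|\int_0^Te^{-\lambda t}\eta(X_t(a))\dd t\Bigr|\lessapprox\eps^{1/3}.
\end{equation}

\emph{Step 3: some point excites the mode.} Let $Y_t$ be the flow of $-\nabla w_*$, and put
\[
F(a)=\int_0^\infty e^{-\lambda t}\eta(Y_t(a))\dd t.
\]
There is a constant $\Gamma\ge1$ with $\norm{\nabla^2w_*}_\infty\le\Gamma\lambda$. By \eqref{eq:u} and Gr\"onwall's lemma, $\dist(X_t(a),Y_t(a))\lessapprox\eps^{1/3}e^{\Gamma\lambda t}$. The function $\eta$ has bounded H\"older norm of exponent $1/(2\Gamma)$, so
\[
|\eta(X_t(a))-\eta(Y_t(a))|\lessapprox\eps^{1/(6\Gamma)}e^{\lambda t/2}.
\]
The part of $F$ beyond time $T$ is at most $C\eps/\lambda$. Thus \eqref{eq:proj} gives $\norm F_\infty\lessapprox\eps^{1/(6\Gamma)}$. For $\delta=\eps^{1/(12\Gamma)}$,
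\[
F(a)-e^{-\lambda\delta}F(Y_\delta(a))=\int_0^\delta e^{-\lambda t}\eta(Y_t(a))\dd t=\delta\eta(a)+O(\delta^2).
\]
Hence $\norm\eta_\infty\lessapprox\eps^{1/(12\Gamma)}$. For large $N$ this contradicts $\osc\eta\ge cL^{2s}\ge c(\log N)^{-4s}$. This proves \eqref{eq:drop}.

\emph{Step 4: escape.} Fix $a$ satisfying \eqref{eq:drop}. Then $E(\nu_*)-E(\nu_T)\ge\eps^{2/3}-C\eps\ge\eps$. At all times, $\nu_t\in\Cc(X_t(x_*),X_t(y_*))$. If neither atom has moved a distance $c_0L/4$ by time $t\ge T$, then \eqref{eq:loj} and Lemma~\ref{lem:diss} give
\[
C\ge E(\nu_*)-E(\nu_t)\ge\eps\exp\bigl(cL^{2r}(t-T)\bigr).
\]
The first time $\tau$ at which one of them has moved this far is therefore at most $CL^{-2r}\log N$.

Finally, $E(\nu_t)\le CL^{2s+d}$ for all $t$. Taking $g=\Phi_{\nu_t}$ in \eqref{eq:S} gives $M(\nu_t)\le CL^{-1-d/2}J(\nu_t)^{1/2}+CL^{2r}$. Since $\int_0^\infty J(\nu_t)\dd t\le CL^{2s+d}$,
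\[
\int_0^\tau M(\nu_t)\dd t\le C(\tau L^{2r})^{1/2}+C\tau L^{2r}\le C\log N.\qedhere
\]
\end{proof}

\subsection{Smoothing and the two-point argument}

For $0<\vartheta\le1/2$, let $\nu^\vartheta$ be the law at time $\vartheta^2$ of the diffusion with generator $-\A$ started from $\nu$. Its transition density is smooth, positive and at most $C\vartheta^{-d}$, and its mean squared displacement is at most $C\vartheta^2$.

Suppose $\nu\le\pi+\nu^\sharp$, where $\nu^\sharp\ge0$ has mass at most $CL^d$. This holds for $\nu_*$ by Lemma~\ref{lem:loc}, and hence also for the measure $\nu_0$ of Proposition~\ref{prop:escape}. The density of $\nu^\vartheta$ relative to $\pi$ is then at most $1+f$, where $0\le f\le C\vartheta^{-d}$ and $\pi(f)\le CL^d$. Since $(1+f)\log(1+f)\le f+f\log(1+f)$,
\begin{equation}\label{eq:smooth}
\KL(\nu^\vartheta\mid\pi)\le CL^d\log(1/\vartheta),\qquad W_2(\nu^\vartheta,\nu)\le C\vartheta.
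\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Set $L=(c_1K/\log N)^{1/d}$, with $c_1\le L_0^d$ to be chosen. Proposition~\ref{prop:escape} applies for large $N$, with constants independent of $c_1$. Let $\vartheta=N^{-\Gamma}$, and let $\rho_t$ and $\rho'_t$ be the solutions from $\nu_*^\vartheta$ and $\nu_0^\vartheta$. The integral of $M$ over $[0,\tau]$ is at most $C\log N$, both along $\nu_t$ and along the stationary solution $\nu_*$. By Lemma~\ref{lem:stab}, we can fix $\Gamma$, independently of $c_1$, so that
\[
W_2(\rho_\tau,\nu_*)+W_2(\rho'_\tau,\nu_\tau)\le1/N.
\]
By \eqref{eq:smooth}, both initial entropies are at most $C\Gamma c_1K$. Fix $c_1$ so that this is at most $K$. Then $\tau\le CT_{N,K}$.

Choose a smooth bump $g\ge0$, equal to $1$ at the displaced atom and supported within $c_0L/8$ of it, with
\begin{equation}\label{eq:bump}
\norm g_\Hc\le CL^{d/2-s},\qquad\norm{\nabla g}_\infty\le C/L.
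\end{equation}
By \ref{R3}, $\nu_*(g)=0$, whereas $\nu_\tau(g)\ge\kappa L^d$. For large $N$ it follows that $\rho'_\tau(g)-\rho_\tau(g)\ge\kappa L^d/2$.

Samples from $\nu_*$ and $\nu_0$ can be coupled to agree with probability at least $1-1/N$, and this remains true after smoothing. Taking $N$ independent copies, we couple the two particle systems $\mu^N$ and $\tilde\mu^N$ so that they coincide at all times with probability at least $(1-1/N)^N\ge1/4$. The triangle inequality on that event gives
\[
\E|(\mu^N_\tau-\rho_\tau)(g)|+\E|(\tilde\mu^N_\tau-\rho'_\tau)(g)|\ge\kappa L^d/8.
\]
One of the two terms is at least $\kappa L^d/16$. For the corresponding initial law, \eqref{eq:rep} and \eqref{eq:bump} give expected errors at least $cL^{s+d/2}$ in $\D$ and $cL^{d+1}$ in $W_1$. These are the stated bounds.

(ii) Set $L=(c_2K/T)^{1/(2r+d)}$ with $c_2$ small. Test $\nu_*-\pi$ against a bump of width comparable to $L$ supported in $B(x_*,c_0L)\setminus\{x_*\}$. This gives $\D(\nu_*,\pi)\ge cL^{s+d/2}$. Take $\rho_0=\nu_*^\vartheta$ with
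\[
\log(1/\vartheta)=\Gamma\bigl(TL^{2r}+\log(2T/L)\bigr).
\]
For a large $\Gamma$ independent of $c_2$, Lemma~\ref{lem:stab} and \eqref{eq:lip} give $\D(\rho_T,\nu_*)\le\frac12\D(\nu_*,\pi)$. Since $T=c_2KL^{-2r-d}$, \eqref{eq:smooth} bounds the entropy by
\[
C\Gamma\bigl(c_2K+L^d\log(2K)+L^d\log(1/L)\bigr).
\]
As $L\le c_2^{1/(2r+d)}$ and $K\ge1$, this is at most $K$ for small $c_2$. Finally, $L^{s+d/2}=(c_2K/T)^\alpha$.
\end{proof}

\section{Scope and further directions}

The two theorems settle the discrepancy rate when the initial law is known only through its entropy. Three questions remain open.

\subsection{A fixed smooth initial law}

The densities in Theorem~\ref{thm:lower}(i) have peaks whose height is polynomial in $N$. A polynomial rate with constants depending on a stronger norm of the initial density is therefore not excluded. By the argument of Section~\ref{sec:upper}, such a rate would follow from a bound $\int_0^TM(\rho_t)\dd t=O(\log T)$. We do not know whether this holds for all smooth data.

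\subsection{The Wasserstein exponent}

On entropy balls the uniform $W_1$ error is logarithmic, with exponent between $1/d+1/(2r+2)$ and $1+1/d$. We have not closed this gap, and we make no optimality claim for the last-iterate bound \eqref{eq:uL}.

\subsection{Truncated kernels and unbounded spaces}

We have not treated the finite-mode and Euclidean theorems of \cite{TdH}. Our upper bound uses the entropy dissipation of all modes and a positive lower bound on the target density. Our lower bound uses in addition that $\Pop$ is a local operator.

\appendix

\section{Sobolev and sampling estimates}\label{app:sob}

This appendix records the interpolation inequalities used above and proves Lemma~\ref{lem:samp}.

\subsection{Interpolation}

Let $k\ge0$ be an integer, let $0\le a<k+d/2<b$, and write $k+d/2=(1-\theta)a+\theta b$. Agmon's inequality, followed by Young's, gives for every $\ell>0$
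\begin{equation}\label{eq:agmon}
\norm{\nabla^kg}_\infty\le C\norm g_a^{1-\theta}\norm g_b^\theta\le C\ell^{-k-d/2}\bigl(\ell^a\norm g_a+\ell^b\norm g_b\bigr).
\end{equation}
The first bound follows in charts by splitting the Fourier integral at a suitable frequency. For $0<\ell\le1$ and $0\le j\le s$, we also have
\begin{equation}\label{eq:nash}
\norm g_j\le C\bigl(\ell^{s-j}\norm g_\Hc+\ell^{-j-d/2}\norm g_{L^1}\bigr).
\end{equation}
Indeed, the first term controls the modes with $\lambda_n>\ell^{-2}$. By \eqref{eq:agmon}, the projection on the remaining modes has norm at most $C\ell^{-d/2}$ from $L^2$ to $L^\infty$. By duality it has the same bound from $L^1$ to $L^2$.

Mollifying a centered $1$-Lipschitz function $\phi$ in charts at scale $\ell\le1$ gives $\phi_\ell$ with $\norm{\phi-\phi_\ell}_\infty\le C\ell$ and $\norm{\phi_\ell}_s\le C\ell^{1-s}$. Kantorovich duality then gives $W_1\le C(\ell+\ell^{1-s}\D)$. Optimizing in $\ell$ yields
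\begin{equation}\label{eq:W1D}
W_1(\mu,\nu)\le C\D(\mu,\nu)^{1/s}.
\end{equation}

\subsection{Proof of the sampling inequality}

Put $\delta=\Gamma\ell$, with $\Gamma$ a large constant. If $\delta$ exceeds a small geometric constant, the claim follows from $\norm g_1\le\norm g_{a+1}$. Otherwise each ball $B$ of radius $\delta$ supports a function $0\le\chi\le1$ with $\pi(\chi)\ge c\delta^d$ and $\norm\chi_b\le C\delta^{d/2-b}$. The hypotheses give
\[
\sigma(B)\ge\pi(\chi)-\ell^{b+d/2}\norm\chi_b-\ell^d\ge\delta^d\bigl(c-C\Gamma^{-b-d/2}-\Gamma^{-d}\bigr)\ge c\delta^d/2
\]
once $\Gamma$ is large. For $F\in H^a$, the rescaled Sobolev and Poincar\'e inequalities then yield
\[
\int_BF^2\dd\pi\le C\int_BF^2\dd\sigma+C\delta^d(\osc_BF)^2
\le C\int_BF^2\dd\sigma+C\sum_{j=1}^a\delta^{2j}\int_B|\nabla^jF|^2\dd\pi.
\]
Here we used $a>d/2$. Sum over a cover with bounded overlap. For $1\le j\le a$ and any $\zeta>0$, we have $\delta^{2j}\norm F_j^2\le\zeta\norm F_0^2+C_\zeta\delta^{2a}\norm F_a^2$. Absorbing the first term gives
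\[
\norm F_0^2\le C\int F^2\dd\sigma+C\delta^{2a}\norm F_a^2.
\]
Apply this to the derivatives of $g$ along finitely many smooth vector fields that span every tangent space. The Poincar\'e inequality completes the proof of Lemma~\ref{lem:samp}.\qed

\section{The ridge of the Euclidean profile}\label{app:ridge}

We prove Lemma~\ref{lem:ridge} by counting zeros. On $(0,\infty)$, define
\[
u_0=U,\qquad u_{2j+1}=\varrho^{d-1}u_{2j}',\qquad u_{2j+2}=\varrho^{1-d}u_{2j+1}',
\]
so that $u_{2j}=\Delta^jU$. By \eqref{eq:U}, $u_{2s-1}$ is locally of bounded variation, and hence $U\in C^{2s-2}(0,\infty)$. On an interval where $U>0$, the profile is smooth and $u_{2s}=\pm1$. There $u_{2s-1}$ is strictly monotone, so $u_{2s-2}$ has at most two zeros in the closure of the interval.

Assume that the lemma is false. Let $R_1>0$ be the first zero of $U$. Whenever $R_i$ is not a limit of zeros from the right, let $R_{i+1}$ be the next zero; it exists because $U$ has compact support. Since $U\ge0$, we have $U'(R_i)=0$. At a maximum point of $U$ in $(R_i,R_{i+1})$, our assumption gives $U'=U''=0$, and maximality then gives $U'''=0$.

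Suppose $R_1,\dots,R_n$ are defined and $n\ge2$. Counted with multiplicity, $u_1$ has at least $n+3(n-1)=4n-3$ zeros in $[R_1,R_n]$. We count a zero of $u_j$ with multiplicity at most $2s-1-j$, which the regularity of $U$ permits. By Rolle's theorem, the count drops by at most one in each of the $2s-3$ steps from $u_1$ to $u_{2s-2}$. Thus
\[
4n-3-(2s-3)\le2(n-1),
\]
that is, $n\le s-1$.

The sequence therefore ends at some $R_n$ which is a limit of zeros. At that point, $u_0,\dots,u_{2s-2}$ all vanish. If $n\ge2$, we may count $R_n$ as a zero of $u_1$ of multiplicity $2s-2$ instead of $1$. The same argument then gives $4n-3\le2(n-1)$, which is impossible.

It remains to exclude $n=1$. Let $B$ be the ball of radius $R_1$ in $\R^d$, and let $\omega$ be the uniform probability measure on its boundary. The derivatives of $U$ up to order $2s-2$ vanish at $R_1$. Hence, for some real $m$,
\[
(-\Delta)^s(U\mathbf 1_B)=\delta_0-\mathbf 1_B+m\omega.
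\]
Because $s\ge3$, the left side annihilates $|z|^2$ and $|z|^4$. These two tests give
\[
m=\frac d{d+2}|B|\qquad\text{and}\qquad m=\frac d{d+4}|B|,
\]
a contradiction. This proves Lemma~\ref{lem:ridge}.\qed

\end{document}
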